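\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Pfaffian Models with Continuous Margins Are Regularly Varying
on the Fr\'echet Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Keywords:} tail dependence, multivariate regular variation, hidden regular
variation, limit set, o-minimality, Pfaffian closure

\begin{abstract}
A search for the function of covariates having the strongest tail dependence with
a response presupposes that tail dependence exists for each function tried. We
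prove that it does for Pfaffian models with continuous margins. The class contains
every random vector computed from finitely many latent variables, provided the
latent density and the computation are built from arithmetic, inequalities,
exponentials, and one-variable antiderivatives and inverses. Every such vector with
continuous margins is multivariate regularly varying on the Fr\'echet scale. We
characterize the angular measures that occur, and show that the Ledford--Tawn
coefficients and the limit set of the sample cloud also exist. If the covariates in
such a model are nondegenerate Gaussian, then tail dependence between the response
and their linear combinations concentrates on a finite, possibly empty, set of
directions. The main tool is a theorem on integration: the integral of a
nonnegative function definable in the Pfaffian closure of the globally subanalytic
sets is definable up to a factor arbitrarily close to one, uniformly in its
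parameters.
\end{abstract}

\section{Introduction and Motivation}

Which conditions bring about an extreme event? \citet{russell} studied this
question for ground level ozone by maximizing the tail dependence between ozone and
a function of meteorological covariates. They put the covariates on the Gaussian
scale, formed thousands of candidate functions from sums, products and indicators,
and treated each pair of candidate and response as regularly varying after a
marginal transformation.

Regular variation is the basic assumption of multivariate extremes, but this use of
it is unusually demanding. The assumption has to survive every operation that the
analyst applies to the covariates, and in general it does not.
Example~\ref{ex:sine} below has independent Gaussian covariates and a real analytic
response which are jointly regularly varying, and yet the tail dependence between
the response and the sum of the covariates does not exist. One therefore wants a
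class of models that is closed under the operations of data analysis, and in which
the limits of extreme value theory always exist.

So far these limits have mostly been established one family at a time. Examples are
elliptical laws \citep{hult}, Archimedean copulas \citep{charpentier}, vines
\citep{joe} and random scale constructions \citep{engelke}. \citet{hashorva} find
the tails of homogeneous functions of a Gaussian vector under nondegeneracy
conditions. Such results identify the limit, which ours will not do, but their
hypotheses are lost when one adds an interaction or applies a nonlinear link.
Recent work on optimal prediction of extremes \citep{bobbia} takes joint regular
variation as its framework and works with homogeneous predictors.

We show that a class with the required properties exists and is very large.
Informally, it contains the models that can be written down with finitely many
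random variables and the usual functions of statistics, as long as no periodic
function is used on an unbounded range. We call these models \emph{Pfaffian}; the
definition is in Section~\ref{sec:models}. Theorem~\ref{thm:evt} states that every
Pfaffian vector with continuous margins is regularly varying after marginal
standardization. No homogeneity, convexity or nondegeneracy is needed. The theorem
also supplies the coefficient of \citet{lt96} and the limit set of the geometric
approach \citep{nolde}, and it describes exactly which angular measures arise.

We then return to optimization. Over any definable family of continuously
distributed candidates, the largest tail dependence attainable at a threshold
converges as the threshold rises, and it can be estimated consistently
(Theorem~\ref{thm:opt}). \citet{russell} suspected that several different
combinations of conditions can produce an extreme response. For linear combinations
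of nondegenerate Gaussian covariates in a Pfaffian model, we prove that only
finitely many do (Theorem~\ref{thm:drivers}).

All of these results rest on a theorem about integrals. The functions we allow
belong to an o-minimal structure, so they cannot oscillate indefinitely.
Probabilities, however, are integrals of such functions, and integration leads out
of the structure. There is an exact theory for subanalytic integrands and their
logarithms \citep{clr,cluckers}, but it does not include the Gaussian density.
\citet{kaiser} shows that convergence of an integral in one variable is a definable
condition on the parameters. \citet{karpinski} approximate volumes of Pfaffian sets
with a small additive error, which gives no information about rare events.
Theorem~\ref{thm:int} gives a small \emph{relative} error, in any number of
variables and uniformly in the parameters. To our knowledge this is new even for
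integrands built from polynomials and the exponential function. The proof uses
iterated logarithmic derivatives and a bound on rank, as in asymptotic integration
in Hardy fields \citep{rosenlicht}, together with a form of the valuation
inequality of \citet{wilkie}. The new step is to obtain bounds on whole intervals,
uniformly in parameters, so that the integration can be repeated.

Section~\ref{sec:back} gives background and defines the models.
Section~\ref{sec:int} proves the integration theorem. Section~\ref{sec:evt} derives
the limit theorems, Section~\ref{sec:opt} applies the method to the search for
drivers, and Section~\ref{sec:disc} discusses limitations.

\section{Tail Dependence and Pfaffian Models}\label{sec:back}

\subsection{Regular Variation and Tail Dependence}

Let $Y=(Y_1,\dots,Y_d)$ have continuous marginal distribution functions $F_i$, and
write $\bar F_i=1-F_i$. We standardize to the Pareto scale,
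\[
 Z_i=1/\bar F_i(Y_i).
\]
The unit Fr\'echet variable $-1/\log F_i(Y_i)$ differs from $Z_i$ by at most one,
so the choice between the two scales does not affect regular variation. The vector
$Z$ is \emph{regularly varying} if
\begin{equation}\label{eq:rv}
 \Lambda(x)=\lim_{t\to\infty}t\,P(Z_i>tx_i\text{ for some }i)
\end{equation}
exists for all $x\in(0,\infty)^d$. In that case the law of $Z/\|Z\|_1$ given
$\|Z\|_1>t$ converges weakly to the \emph{angular measure} $H$, a probability
measure on the unit simplex with mean $(1/d,\dots,1/d)$
\citep[Chapter~6]{resnick07}.

For $d=2$ the tail dependence coefficient is
\[
 \chi=\lim_{p\downarrow0}\chi_p,\qquad
 \chi_p=p^{-1}P\{\bar F_1(Y_1)<p,\ \bar F_2(Y_2)<p\}.
\]
Under regular variation, $\chi=2\int\min(w,1-w)\,dH(w)$. The parameter
$\gamma=\int|2w-1|\,dH(w)$ that \citet{russell} minimize is therefore $1-\chi$.

\begin{example}\label{ex:sine}
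Let $X_1,X_2$ be independent standard normal variables, and put
\[
 W=-\log\{1-\Phi((X_1+X_2)/\sqrt2)\},\qquad Y=W+2\sin W .
\]
Then $W$ is exponential and $|Y-W|\le2$. The variables $X_1,X_2,Y$ are pairwise
asymptotically independent, so they are jointly regularly varying after
standardization. Now consider the pair $(X_1+X_2,Y)$. For positive integers $k$ we
have $\{Y>2k\pi\}=\{W>2k\pi\}$, so $\chi_p=1$ at these thresholds. The event
$\{Y>(2k+1)\pi\}$ says that $W-2k\pi$ lies in a fixed subset of $(0,\infty)$, which
contains a neighborhood of $2\pi/3$ and omits one of $4\pi/3$. By lack of memory,
$\chi_p$ takes a constant value below one at these thresholds. Thus $\chi$ does not
exist.
\end{example}

\subsection{Definable Sets and Functions}

A \emph{structure} is a collection of subsets of the spaces $\R^n$ that contains
the semialgebraic sets and is closed under Boolean operations, products and
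projections. It is \emph{o-minimal} if its subsets of $\R$ are finite unions of
points and intervals. A function belongs to a structure if its graph does.

We use two o-minimal structures. The first, $\R_{\rm an}$, is generated by the
restrictions of real analytic functions to compact boxes. Its members are the
globally subanalytic sets, which we simply call \emph{subanalytic}. The second is
the Pfaffian closure of $\R_{\rm an}$ \citep{speissegger}. Its members will be
called \emph{definable}. It contains $\exp$, and it contains the antiderivatives of
each of its continuous functions on an interval. Hence $\log$, real powers, $\Phi$,
$\Phi^{-1}$, and each Student or gamma distribution function are definable. A
family of sets $S_\theta$ is definable if $\{(x,\theta):x\in S_\theta\}$ is.

The following facts hold in either structure \citep{dries,driesmiller}.
\begin{itemize}
\item Anything described by a first-order formula in members of the structure is a
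member. This covers compositions, inverses, derivatives, suprema and limits.
\item For each $r$, a function of one variable is monotone and $C^r$ on each of
finitely many intervals that cover all but finitely many points of its domain. Its
one-sided limits exist in $[-\infty,\infty]$.
\item Every set is a finite disjoint union of $C^r$ cells, on which given functions
can be taken to be $C^r$. A cell of dimension $k$ is the graph of a $C^r$ map over
an open subset of a coordinate $k$-plane. Taking images or closures does not raise
dimension.
\item The sets in a family have a bounded number of connected components. If they
are nonempty, a point can be chosen from each by a function in the structure.
\end{itemize}

We need one deeper result. Let $M\subset\R^N$ be a subanalytic $C^2$ manifold, and
let $w\mapsto D(w)\subset T_wM$ be a subanalytic $C^1$ field of subspaces of
constant dimension. We call a definable submanifold $V\subset M$ an \emph{integral
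manifold} if $T_wV=D(w)$ for all $w\in V$.

\begin{fact}[\citealp{lion}]
Every definable set is a finite union of coordinate projections of sets
$A\cap V_1\cap\dots\cap V_l$, where $A$ is subanalytic and each $V_i$ is an
integral manifold for some pair $(M_i,D_i)$.
\end{fact}

This is their theorem of the complement, applied to $\R_{\rm an}$, which has
analytic cell decomposition. Their $V_i$ are nested Rolle leaves. We use only that
such leaves are integral manifolds.

\subsection{Pfaffian Models}\label{sec:models}

\begin{definition}
A function $f$ from a definable set to $[0,\infty]$ is \emph{nearly definable} if
for every $\eps>0$ there is a definable $g$, with values in $[0,\infty]$, such that
$e^{-\eps}g\le f\le e^{\eps}g$ everywhere.
\end{definition}

\begin{definition}
A random vector, or its law, is \emph{Pfaffian} if it has the law of $\varphi(W)$,
where $\varphi$ is a definable map and $W$ has a nearly definable Lebesgue density
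on some $\R^n$.
\end{definition}

Definable functions of a Pfaffian vector are Pfaffian. So are finite products and
finite mixtures of Pfaffian laws; for a mixture, an extra uniform variable selects
the component. Gaussian, Student and gamma laws are Pfaffian. The same is true of
the Gaussian, Student, Clayton, Gumbel and Frank copulas, and of vines built from
them, because their densities are definable. Other examples are finite max-linear
models with Fr\'echet factors, and the output of a feedforward network with
logistic or rectified linear units and Gaussian input. The simulation model of
\citet[Section~4]{russell} is Pfaffian, jointly with all the candidate functions
fitted to it.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Nearly definable functions are Borel, and the sets on which they equal
$0$ or $\infty$ are definable. They are closed under sums, under products and
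quotients where these are determinate, under substitution of definable maps, and
under suprema and infima over definable families of sets.
\item[(ii)] If $f(t,\theta)$ is nearly definable, then its one-sided limits in
$t\in\R$, including those at $\pm\infty$, exist in $[0,\infty]$ and are nearly
definable in $\theta$.
\item[(iii)] If $f:(a,b)\to(0,\infty)$ is nearly definable, there is a definable
$T$ such that $e^{-2}\le T/f\le e^2$ and $T(t)/f(t)\to1$ as $t\uparrow b$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nearly definable function is a pointwise limit of definable ones, hence Borel.
For the rest of (i), apply each operation to the approximants. In (ii), an
approximant $g$ has a limit, which is definable in $\theta$, and
\[
 e^{-\eps}\lim g\le\liminf f\le\limsup f\le e^{\eps}\lim g .
\]
Let $\eps\downarrow0$. For (iii), take an approximant $g$ with $\eps=1$. By (ii),
$g/f$ has a limit $c\in[e^{-1},e]$ at $b$. Put $T=g/c$.
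\end{proof}

\section{Procedure for Integrating with Small Relative Error}\label{sec:int}

\begin{theorem}\label{thm:int}
If $f:\R^n\times\R^m\to[0,\infty]$ is nearly definable, then so is
\[
 \theta\mapsto\int_{\R^n}f(x,\theta)\,dx .
\]
In particular, the set of $\theta$ for which the integral is finite is definable.
\end{theorem}

We integrate one variable at a time. The aim is to cut the line into a bounded
number of intervals, on each of which $f$ is within a bounded factor of the
derivative of a known function. We try a sequence of substitutions for this
purpose. Two lemmas show that one of the first few must succeed.

\subsection{The Derivatives Satisfy Subanalytic Relations}

\begin{lemma}\label{lem:jets}
Let $f(x,\theta)$ be a real-valued definable function on a subset of
$\R\times\R^m$. There is an integer $N\ge1$ with the following property. For every
$n$ there is a subanalytic set $J_n\subset\R^{n+1}$ of dimension at most $N$ such
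that, for each $\theta$,
\[
 (f,\partial_xf,\dots,\partial_x^nf)(x,\theta)\in J_n
\]
for all but finitely many $x$ in the domain of $f(\cdot,\theta)$.
\end{lemma}

\begin{proof}
By the Fact, the graph of $f$ is a finite union of projections of sets
$V=A\cap V_1\cap\dots\cap V_l\subset\R^N$. It is enough to treat one such set. We
may assume that $A\subset M_1\cap\dots\cap M_l$. Denote the first coordinates of
$w\in\R^N$ by $(x,\theta,y)$, so that $y=f(x,\theta)$ on $V$. We construct
subanalytic sets $A=A_0\supset A_1\supset\cdots$ and subanalytic functions
$R_k:A_k\to\R$ such that
\begin{equation}\label{eq:jets}
 \partial_x^kf(x,\theta)\text{ exists and equals }R_k(w)
 \quad\text{for all }w\in V\cap A_k .
\end{equation}

Put $R_0=y$. Given $A_k$ and $R_k$, partition $A_k$ into finitely many subanalytic
$C^2$ cells $Q$ on each of which $R_k$ is $C^1$ and the space
\[
 \Delta(w)=T_wQ\cap\ker d\theta\cap D_1(w)\cap\dots\cap D_l(w)
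\]
has constant dimension. To obtain such a partition, subdivide a cell according to
$\dim\Delta$, keep the pieces of full dimension, and repeat on the pieces of lower
dimension. Let $A_{k+1}$ be the set of $w$ at which $dx$ does not vanish on
$\Delta(w)$. There let $\xi(w)$ be the shortest vector in $\Delta(w)$ with
$dx(\xi)=1$, and put $R_{k+1}=dR_k(\xi)$. The set $A_{k+1}\cap Q$ is open in $Q$,
and $\xi$ is a $C^1$ vector field on it.

Take $w\in V\cap A_{k+1}$. The trajectory of $\xi$ through $w$ stays in each $V_i$
for a short time in both directions. Indeed, in suitable local coordinates $(a,b)$
on $M_i$, the field $D_i$ is given by $db=L(a,b)\,da$ with $L$ of class $C^1$, and
$V_i$ is a graph $b=\phi(a)$. Along the trajectory, $b(s)$ and $\phi(a(s))$ solve
the same differential equation with the same initial value, so they agree. Thus the
trajectory stays in $V\cap Q$. On it $\theta$ is constant and $x$ moves at unit
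speed. Differentiating \eqref{eq:jets} along the trajectory proves \eqref{eq:jets}
for $k+1$.

Finally fix $\theta$. On the set of $x$ over which $V$ has a point, choose such a
point $w(x)$ definably. Suppose that $w(x)\in A_k$ for all but finitely many $x$.
Away from finitely many further points, the curve $w(x)$ is $C^1$ and lies locally
in a single cell $Q$. Its velocity then belongs to $\Delta(w(x))$ and has $dx=1$, so
$w(x)\in A_{k+1}$. By induction $w(x)\in A_n$ for all but finitely many $x$. We can
therefore take for $J_n$ the image of $A_n\subset\R^N$ under $(R_0,\dots,R_n)$.
\end{proof}

\subsection{Subanalytic Relations Give Monomial Relations}

The next lemma is a known consequence of the valuation inequality. We include a
short geometric proof.

\begin{lemma}\label{lem:mono}
Let $J\subset(\R\setminus\{0\})^{N+1}$ be subanalytic, of dimension at most $N$.
There are a finite set $\mathcal M\subset\mathbb Z^{N+1}\setminus\{0\}$ and a
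constant $C$ such that every $u\in J$ satisfies
$\bigl|\sum_{k=0}^Nm_k\log|u_k|\bigr|\le C$ for some $m\in\mathcal M$.
\end{lemma}

\begin{proof}
Split $J$ according to which coordinates exceed one in modulus, and invert those
coordinates. This reduces us to the case of bounded $J$. By the uniformization
theorem, the closure of $J$ is the image of a compact analytic manifold of dimension
at most $N$ under an analytic map $\phi$ \citep[Theorem~0.1]{bm}. Discard the
components on which some $\phi_k$ vanishes identically. The image still contains
$J$.

After composing with a proper analytic surjection from a manifold of the same
dimension, we may assume that $\prod_k\phi_k$ has normal crossings
\citep[Corollary~4.9]{bm}. Near each point, every $\phi_k$ is then a monomial in at
most $N$ local coordinates times a nonvanishing analytic function. The $N+1$
exponent vectors satisfy a nontrivial integer relation $m$. On a smaller
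neighborhood, $\sum m_k\log|\phi_k|$ is bounded wherever it is defined. Finitely
many such neighborhoods cover the manifold.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}

By Tonelli's theorem we may take $n=1$. Replacing $f$ by an approximant, we may
take $f$ definable. The set of $\theta$ for which $f(\cdot,\theta)=\infty$ on some
interval is definable, and the integral is infinite there. For any other $\theta$,
the value $\infty$ is taken at finitely many points. We may therefore restrict $f$
to the set where $0<f<\infty$.

Primes denote derivatives in $x$. Define
\[
 u_0=\frac1f,\qquad u_{k+1}=\frac{u_k'}{f\,u_k},\qquad
 v_{-1}=x,\qquad v_k=\log|u_k|,
\]
for as long as the $u_k$ are nonzero. These functions are definable, and
\begin{equation}\label{eq:chain}
 v_{k-1}'=f\,u_k\qquad(k\ge0).
\end{equation}
Let $N$ be given by Lemma~\ref{lem:jets}. The vector $(u_0,\dots,u_N)$ is a rational
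function of $(f,f',\dots,f^{(N)})$. Apply Lemma~\ref{lem:mono} to the part of the
image of $J_N$ on which no coordinate vanishes. We obtain $\mathcal M$ and $C$,
independent of $\theta$, such that at all but finitely many $x$ where
$u_0,\dots,u_N$ are nonzero,
\begin{equation}\label{eq:rel}
 \Bigl|\sum_{k=0}^Nm_kv_k\Bigr|\le C\quad\text{for some }m\in\mathcal M .
\end{equation}
Fix $K\ge2$ with $K\ge2\|m\|_1$ for all $m\in\mathcal M$.

\paragraph{Cutting the line.}
For each $\theta$, remove finitely many points from the domain of $f(\cdot,\theta)$
so that the remainder is a finite union of open intervals $I$ with two properties.
First, $f$ is $C^{N+2}$ on $I$. Second, each of the conditions
\[
 u_{k+1}=0,\qquad |u_{k+1}|>K|u_k|,\qquad |u_{k+1}|<|u_k|/K\qquad(0\le k\le N+1),
\]
and each of the inequalities in \eqref{eq:rel}, holds everywhere or nowhere on $I$,
whenever its terms are defined. The removed points form a definable family of finite
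sets. So the number of intervals is bounded, and their endpoints are definable in
$\theta$.

\paragraph{Finding a substitution.}
Write $\operatorname{osc}$ for supremum minus infimum on $I$, and put
$C_1=\max(1,2\log K,4C)$. We claim that on every $I$,
\begin{equation}\label{eq:sub}
 f=q\,|G'|,\qquad q>0,\qquad \operatorname{osc}(\log q)\le C_1,
\end{equation}
for a pair $(q,G)$ from a fixed finite list of definable functions, with $G$ of
class $C^1$. By \eqref{eq:chain}, it suffices that $\operatorname{osc}(v_k)\le C_1$
for some $k\ge0$, since we can then take $q=1/|u_k|$ and $G=v_{k-1}$. There are four
cases, and in each we assume that the earlier ones do not apply.

\emph{Case 1: $u_{k+1}=0$ on $I$ for some $0\le k\le N+1$.} Then $v_k$ is constant.
In the remaining cases, $u_0,\dots,u_{N+2}$ do not vanish on $I$.

\emph{Case 2: $K^{-1}\le|u_{k+1}/u_k|\le K$ on $I$ for some $1\le k\le N+1$.} Since
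$(1/u_k)'=-f\,u_{k+1}/u_k$, we can take $q=|u_k/u_{k+1}|$ and $G=1/u_k$.

\emph{Case 3: $|u_{k+1}|>K|u_k|$ on $I$ for some $1\le k\le N$.} Put
$\rho=u_k/u_{k+1}$, so that $0<|\rho|<1/2$. By \eqref{eq:chain},
\[
 \rho'=\rho f\,(u_{k+1}-u_{k+2})=v_{k-1}'\Bigl(1-\frac{u_{k+2}}{u_{k+1}}\Bigr).
\]
The last factor has modulus at least $1/2$, because Case 2 does not apply. Hence
$\rho$ is monotone, and
$\operatorname{osc}(v_{k-1})\le2\operatorname{osc}(\rho)\le1$.

\emph{Case 4: $|u_{k+1}|<|u_k|/K$ on $I$ for all $1\le k\le N$.} Some
$m\in\mathcal M$ satisfies \eqref{eq:rel} throughout $I$. Put $L=\sum m_kv_k$, and
let $j$ be the least index with $m_j\ne0$. Then
\[
 |L'|=f\,\Bigl|\sum_{k=j}^Nm_ku_{k+1}\Bigr|
 \ge f\,|u_{j+1}|\Bigl(1-\frac{\|m\|_1}{K}\Bigr)\ge\tfrac12|v_j'|>0 .
\]
Hence $L$ is monotone, and
$\operatorname{osc}(v_j)\le2\operatorname{osc}(L)\le4C$. This proves the claim.

\paragraph{Summing.}
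On each $I$ use the first pair in the list that satisfies \eqref{eq:sub}. This
choice is definable in $\theta$, and so is $q_*=\inf_Iq>0$. Cut $I$ at the boundary
points of the sets $\{q\le q_*e^{i\eps}\}$, for integers $0\le i\le C_1/\eps+1$. On
each resulting interval $(a,b)$ we have $q_*e^{(i-1)\eps}\le q\le q_*e^{i\eps}$ for
some least $i\ge0$. The function $G$ is monotone because $f>0$. So $\int_a^bf\,dx$
is within a factor $e^{\eps}$ of
\[
 q_*e^{i\eps}\,|G(b-)-G(a+)|\in[0,\infty].
\]
There are boundedly many such terms, and each is definable in $\theta$. Their sum is
the required approximant. \qed

\begin{corollary}\label{cor:prob}
If $Y$ is Pfaffian and $S_\theta$ is a definable family, then
$\theta\mapsto P(Y\in S_\theta)$ is nearly definable. If $S_t$ and $S_t'$ are
definable families indexed by $t\in\R$, and $P(Y\in S_t')>0$ for large $t$, then
$P(Y\in S_t)/P(Y\in S_t')$ has a limit in $[0,\infty]$ as $t\to\infty$.
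\end{corollary}

\begin{proof}
Integrate the latent density times $\mathbb I\{\varphi(w)\in S_\theta\}$, and apply
Lemma~\ref{lem:basic}.
\end{proof}

\section{Extreme Behavior of Pfaffian Models}\label{sec:evt}

\subsection{Recognizing a Pfaffian Law}

We first give a criterion that passes to weak limits. Let $B(x,r)$ be the open
Euclidean ball.

\begin{proposition}\label{prop:balls}
A probability measure $\mu$ on $\R^d$ is Pfaffian if and only if
$(x,r)\mapsto\mu(B(x,r))$ is nearly definable. In that case $\mu$ is a finite sum of
measures, each of which has a nearly definable density with respect to surface
measure on a definable $C^1$ cell. In particular $\mu$ has finitely many atoms.
\end{proposition}

\begin{proof}
Necessity follows from Corollary~\ref{cor:prob}. For sufficiency, let $\omega_k$ be
the volume of the unit ball of $\R^k$, and put
\[
 \Theta_k(x)=\lim_{r\downarrow0}\frac{\mu(B(x,r))}{\omega_kr^k},\qquad
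 A_k=\{\Theta_k=\infty\}\qquad(0\le k\le d).
\]
By Lemma~\ref{lem:basic}, $\Theta_k$ is nearly definable and $A_k$ is definable. With
$A_{d+1}=\R^d$, we have $\emptyset=A_0\subset A_1\subset\dots\subset A_{d+1}$.

Let $\mathcal H^k$ denote Hausdorff measure, normalized to agree with surface
measure. The density theorem \citep[Theorem~6.9]{mattila} shows that
$\mathcal H^k(A_k)=0$, and that outside $A_k$ the measure $\mu$ vanishes on
$\mathcal H^k$-null sets. The first statement gives $\dim A_{k+1}\le k$. Partition
$A_{k+1}\setminus A_k$ into $C^1$ cells. By the second statement, the cells of
dimension less than $k$ carry no mass, and on a cell $Q$ of dimension $k$ the measure
$\mu$ is absolutely continuous with respect to $\mathcal H^k$. Since
$\mathcal H^k(Q\cap B(x,r))\sim\omega_kr^k$ for $x\in Q$, the differentiation theorem
\citep[Theorem~2.12]{mattila} identifies the density as $\Theta_k$.

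Each $Q$ is a graph with a definable Jacobian. So $\mu|_Q$ is the image of a nearly
definable density on $\R^k$ under a definable map, and $\mu$ is a finite mixture of
Pfaffian laws.
\end{proof}

\subsection{Regular Variation and Its Refinements}

\begin{theorem}\label{thm:evt}
Let $Y$ be a Pfaffian vector in $\R^d$ with continuous margins, and let
$Z_i=1/\bar F_i(Y_i)$.
\begin{enumerate}
\item[(a)] $Z$ is regularly varying. The angular measures that arise in this way are
exactly the Pfaffian laws on the unit simplex with mean $(1/d,\dots,1/d)$.
\item[(b)] For nonempty $I\subset\{1,\dots,d\}$, put
$m(t)=P(\min_{i\in I}Z_i>t)$. Either $m$ is regularly varying with index $-1/\eta$
for some $\eta\in(0,1]$, or $m(\lambda t)=o(m(t))$ for all $\lambda>1$. The second
case, denoted $\eta=0$, includes the possibility that $m$ is eventually zero. If
$\eta>0$, then
\[
 P(Z_i>tx_i\text{ for all }i\in I)/m(t)
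\]
has a positive finite limit for every $x\in(0,\infty)^I$.
\item[(c)] Put $E=(\log Z_1,\dots,\log Z_d)$. As $t\to\infty$, $E/t$ satisfies a
large deviation principle with speed $t$ and a good rate function $g$ that is
definable and homogeneous of degree one. If $E^{(1)},E^{(2)},\dots$ are independent
copies of $E$, the cloud $\{E^{(j)}/\log n:j\le n\}$ converges in probability to
$\{g\le1\}$ in the Hausdorff metric.
\item[(d)] Each $F_i$ is in a univariate maximum domain of attraction, unless
$\bar F_i$ is slowly varying at its upper endpoint.
\end{enumerate}
\end{theorem}

Part (b) is the joint tail model of \citet{lt96,lt97}. Part (c) is the tail large
deviation principle of \citet{devalk}, with the limit set studied by \citet{nolde}.
In (d), slow variation at a finite endpoint refers to the distance from that
endpoint.

\begin{proof}
By Corollary~\ref{cor:prob}, each $\bar F_i$ is nearly definable. Apply
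Lemma~\ref{lem:basic}(iii) to $1/\bar F_i$ below the upper endpoint, call the result
$T_i$, and put $\tilde Z_i=T_i(Y_i)$. The vector $\tilde Z$ is Pfaffian. The ratio
$\tilde Z_i/Z_i$ lies in $[e^{-2},e^2]$ and tends to one as $Z_i\to\infty$. Hence,
for every $\kappa>1$ and all large $t$,
\begin{equation}\label{eq:sandwich}
 \{\tilde Z_i>\kappa t\}\subset\{Z_i>t\}\subset\{\tilde Z_i>t/\kappa\}.
\end{equation}

(a) By Corollary~\ref{cor:prob} and Lemma~\ref{lem:basic}(ii), the limit
\eqref{eq:rv} exists for $\tilde Z$. It is positive and finite because $Z_i$ is
Pareto, and rescaling $t$ shows that it is homogeneous of degree $-1$. By
\eqref{eq:sandwich} with $\kappa\downarrow1$, the same limit holds for $Z$. So $Z$
and $\tilde Z$ are regularly varying with the same angular measure $H$.

Let $H_t$ be the law of $\tilde Z/\|\tilde Z\|_1$ given $\|\tilde Z\|_1>t$. Then
$H_t(B(x,s))$ is nearly definable in $(t,x,s)$. Weak convergence gives
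\[
 H(B(x,r))=\sup_{s<r}\lim_{t\to\infty}H_t(B(x,s)).
\]
By Lemma~\ref{lem:basic} and Proposition~\ref{prop:balls}, $H$ is Pfaffian.

Conversely, let $W$ have a Pfaffian law on the simplex with the stated mean. Let $R$
be standard Pareto and let $U$ be uniform on the unit cube, with $W,R,U$ independent.
Then $Y=RW+U$ is Pfaffian and has continuous margins, and
$\bar F_i(y)\sim1/(d\,y)$. Its angular measure is the law of $W$.

(b) We may assume that $m(t)>0$ for all $t$. Define $\tilde m$ from $\tilde Z$ in the
same way. For $\lambda\ge1$ the limit of $\tilde m(\lambda t)/\tilde m(t)$ exists by
Corollary~\ref{cor:prob}. It is multiplicative and nonincreasing in $\lambda$, so it
equals $\lambda^{-\alpha}$ for some $\alpha\in[0,\infty]$. Since
$\tilde m(t)=O(1/t)$, we have $\alpha\ge1$. If $\alpha=\infty$, choose
$1<\kappa^2<\lambda$. Then by \eqref{eq:sandwich},
\[
 m(\lambda t)/m(t)\le\tilde m(\lambda t/\kappa)/\tilde m(\kappa t)\to0 .
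\]
If $\alpha<\infty$, then \eqref{eq:sandwich} gives $m\sim\tilde m$. The ratio in the
statement converges for $\tilde Z$. Its limit is homogeneous of degree $-\alpha$ and
lies between $(\max x_i)^{-\alpha}$ and $(\min x_i)^{-\alpha}$. Another use of
\eqref{eq:sandwich} transfers this limit to $Z$.

(c) Put $\tilde E_i=\log\tilde Z_i$. The probability $P\{\tilde E/t\in B(x,r)\}$ is
within a factor $e$ of a definable function of $(t,x,r)$. Therefore
\[
 \ell(x,r)=-\lim_{t\to\infty}t^{-1}\log P\{\tilde E/t\in B(x,r)\}
\]
exists in $[0,\infty]$ and is definable. By \citet[Theorem~4.1.11]{dz},
$\tilde E/t$ satisfies a weak large deviation principle with the definable rate
$g(x)=\sup_{r>0}\ell(x,r)$. Each $E_i$ is exponential and $|\tilde E_i-E_i|\le2$. This
gives exponential tightness and exponential equivalence, so $E/t$ satisfies the full
principle and $g$ is good. We have $g(0)=0$, and homogeneity follows from
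$\ell(\lambda x,\lambda r)=\lambda\ell(x,r)$.

The set $\mathcal G=\{g\le1\}$ is compact. The infimum of $g$ over the points at
distance at least $\delta$ from $\mathcal G$ exceeds one, so the expected number of
points of the cloud there tends to zero. If $g(x)<1$, then
$nP\{E/\log n\in B(x,\delta)\}\to\infty$, so the cloud meets $B(x,\delta)$ with
probability tending to one. Such $x$ are dense in $\mathcal G$ by homogeneity, and
finitely many of these balls cover $\mathcal G$.

(d) Let $y^+$ be the upper endpoint. The definable function $\psi=1/T_i$ is
asymptotic to $\bar F_i$, and near $y^+$ it is $C^2$ with $\psi'<0$. Put
$a=-\psi/\psi'$. Let $s(y)=y$ if $y^+=\infty$, and $s(y)=y^+-y$ otherwise. Both $a/s$
and $a'$ have limits at $y^+$. If $a/s\to\infty$, then $\psi$ is slowly varying. If
$a/s$ has a positive finite limit, $\psi$ satisfies the von Mises condition for the
Fr\'echet or Weibull domain. If $a/s\to0$, then the limit of $a'$ must be zero, which
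is the von Mises condition for the Gumbel domain. Domains of attraction are preserved
under tail equivalence \citep[Chapter~1]{resnick87}.
\end{proof}

\section{Application to Optimizing Tail Dependence}\label{sec:opt}

\subsection{General Model Spaces}

Let $X$ be a vector of covariates and let $Y$ now be a real response. We assume
throughout this section that $(X,Y)$ is Pfaffian and that $Y$ has a continuous
distribution function $F$. The candidates are functions $h_\beta(x)$, definable
jointly in $(\beta,x)$, with $\beta$ in a definable set $\mathcal B$. We assume that
each $h_\beta(X)$ has a continuous distribution function $F_\beta$. A finite union of
such model spaces is again one, so $\beta$ may encode the selection of covariates and
interactions as well as their coefficients.

The variables $U=\bar F(Y)$ and $U_\beta=\bar F_\beta(h_\beta(X))$ are uniform. For
$p>0$ put
\[
 \chi_p(\beta)=p^{-1}P(U<p,\ U_\beta<p).
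\]
Given $n$ independent observations, let $\hat\chi_n(\beta)$ be $1/k$ times the number
of observations for which both $Y$ and $h_\beta(X)$ exceed their $(k+1)$st largest
sample values. We take $k=k(n)$ with $k/n\to0$ and $k/\log n\to\infty$.

Theorem~\ref{thm:evt} shows that $\chi(\beta)=\lim_{p\downarrow0}\chi_p(\beta)$ exists
for every $\beta$. This does not yet describe the optimization, because the best
$\beta$ can move with the threshold. For instance, let $Y=X$ be uniform on $(0,1)$,
and let $h_\beta(x)=-|x-\beta|$ for $0<\beta<1$. Then $\chi(\beta)=0$ for all $\beta$,
whereas $\chi_p(1-p/2)=1$.

\begin{theorem}\label{thm:opt}
Under the assumptions above, the following hold.
\begin{enumerate}
\item[(a)] For every nonempty definable $D\subset\mathcal B$, the limit
\[
 \chi^*(D)=\lim_{p\downarrow0}\sup_{\beta\in D}\chi_p(\beta)
\]
exists. For a definable family of such sets, $\chi^*(D_\theta)$ is nearly definable in
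$\theta$. In particular $\{\beta:\chi(\beta)>0\}$ is definable.
\item[(b)] For every $\eps>0$ there is an $N$ such that, for each $\beta$, the
interval $(0,1)$ splits into at most $N$ points and intervals on each of which
$p\mapsto\chi_p(\beta)$ varies by at most $\eps$.
\item[(c)] Almost surely,
$\sup_{\beta}|\hat\chi_n(\beta)-\chi_{k/n}(\beta)|=O(\sqrt{\log n/k})$. Consequently
$\sup_{\beta\in D}\hat\chi_n(\beta)\to\chi^*(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The functions $\bar F(y)$ and $\bar F_\beta(y)$ are nearly definable, the second
jointly in $(\beta,y)$. Replace them by definable functions within a factor
$e^{\eps}$, which gives variables $\tilde U$ and $\tilde U_\beta$. By
Corollary~\ref{cor:prob}, there is a definable $\psi(p,\beta)$ within a factor
$e^{\eps}$ of $p^{-1}P(\tilde U<p,\tilde U_\beta<p)$. Then
\begin{equation}\label{eq:psi}
 e^{-2\eps}\chi_{e^{-\eps}p}(\beta)\le\psi(p,\beta)\le
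 e^{2\eps}\chi_{e^{\eps}p}(\beta).
\end{equation}
The limit $\Psi(\theta)=\lim_{p\downarrow0}\sup_{D_\theta}\psi(p,\cdot)$ exists and is
definable, and
\[
 e^{-2\eps}\limsup_{p\downarrow0}\sup_{D_\theta}\chi_p\le\Psi(\theta)\le
 e^{2\eps}\liminf_{p\downarrow0}\sup_{D_\theta}\chi_p .
\]
As $\eps$ is arbitrary, this proves the first two statements. For the last, let the
$D_\theta$ be singletons.

(b) The function $p\mapsto p\chi_p(\beta)$ is $2$-Lipschitz and lies in $[0,p]$. So
\eqref{eq:psi} gives $|\psi(p,\beta)-\chi_p(\beta)|=O(\eps)$ with an absolute
constant. The sets $\{p:j\eps\le\psi(p,\beta)<(j+1)\eps\}$, for the finitely many
relevant integers $j$, have a number of components that is bounded in $\beta$. Rescale
$\eps$.

(c) The sets $\{h_\beta(x)>s\}$, $\{y>s'\}$ and their intersections form a definable
family, so they have finite Vapnik--Chervonenkis dimension \citep{laskowski}. Let $P_n$
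be the empirical measure. By the relative deviation inequality
\citep[Theorem~5.1]{bbl} and the Borel--Cantelli lemma, almost surely for large $n$
every set $S$ in the family satisfies
\[
 |P_n(S)-P(S)|\le C\bigl\{\sqrt{P(S)\log n/n}+\log n/n\bigr\}.
\]
Put $p=k/n$ and $\delta=C'\sqrt{\log n/k}$. For large $C'$, the right side is at most
$\delta p/2$ whenever $P(S)\le2p$. So the upper level set $\{U_\beta<(1-\delta)p\}$ of
$h_\beta$ contains fewer than $k$ observations, and $\{U_\beta<(1+\delta)p\}$ contains
more than $k$. The observations exceeding the $(k+1)$st largest value of $h_\beta$
include those in the first set and lie in the second. The same holds for $Y$. Hence
\[
 (1-\delta)\chi_{(1-\delta)p}(\beta)-\delta/2\le\hat\chi_n(\beta)\le
 (1+\delta)\chi_{(1+\delta)p}(\beta)+\delta/2 .
\]
The Lipschitz bound gives $|\hat\chi_n(\beta)-\chi_p(\beta)|\le3\delta$ for all
$\beta$.
\end{proof}

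\subsection{Linear Combinations of Gaussian Covariates}

We now take $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and use the constraint of
\citet{russell}:
\[
 h_\beta(x)=\beta^Tx,\qquad \mathcal B=\{\beta:\beta^T\Sigma\beta=1\}.
\]
The response may depend nonlinearly on $X$ and on unobserved variables.

\begin{theorem}\label{thm:drivers}
Suppose that $(X,Y)$ is Pfaffian, that $X$ is as above, and that $Y$ has a continuous
distribution. There are finitely many directions $b_1,\dots,b_r\in\mathcal B$, with
$r\ge0$, and weights $c_i>0$ with $\sum c_i\le1$, such that
\begin{equation}\label{eq:land}
 \lim_{p\downarrow0}\sup_{\beta\in D}\chi_p(\beta)=\max\{c_i:b_i\in D\}
\end{equation}
for every nonempty $D\subset\mathcal B$ whose boundary in $\mathcal B$ contains no
$b_i$. An empty maximum is zero. In particular $\chi(\beta)=0$ unless $\beta$ is one of
the $b_i$.

If $\tau>0$ is not one of the weights, then $\{\beta:\hat\chi_n(\beta)\ge\tau\}$
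converges almost surely to $\{b_i:c_i>\tau\}$ in the Hausdorff metric. If the latter set
is empty, so is the former for large $n$.
\end{theorem}

\begin{proof}
For $b\in\mathcal B$ put $c(b)=\inf_{s>0}\chi^*(\mathcal B\cap B(b,s))$. By
Theorem~\ref{thm:opt}(a) and Lemma~\ref{lem:basic}, $c$ is nearly definable. So
$\{c>0\}$ is definable.

Take distinct points $a_1,\dots,a_l\in\mathcal B$ and disjoint closed balls around
them. If $\beta,\beta'\in\mathcal B$ lie in different balls, then
$\beta^T\Sigma\beta'\le\rho$ for a fixed $\rho\in[0,1)$. With $t=\Phi^{-1}(1-p)$,
\[
 P(\beta^TX>t,\ \beta'^TX>t)\le P\{(\beta+\beta')^TX>2t\}
 \le1-\Phi\bigl(t\sqrt{2/(1+\rho)}\bigr)=o(p).
\]
Apply Bonferroni's inequality inside the event $\{U<p\}$. It gives
$\sum_j\chi_p(\beta_j)\le1+o(1)$, uniformly over choices of one $\beta_j$ from each
ball. Hence $\sum_jc(a_j)\le1$. It follows that $\{c>0\}$ is countable. A countable
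definable set is finite, because each of its cells is a point. Call these points $b_i$,
and put $c_i=c(b_i)$.

If $b_i\in D$, then $D$ contains a neighborhood of $b_i$ in $\mathcal B$. This gives the
lower bound in \eqref{eq:land}. For the upper bound, cover the compact closure of $D$ by
finitely many balls, each centered at a point $b$ of that closure and having
$\chi^*\le c(b)+\eps$. For the last assertion, apply \eqref{eq:land} and
Theorem~\ref{thm:opt}(c) to small balls around the $b_i$ with $c_i>\tau$, and to the
complement of their union.
\end{proof}

Finiteness uses the relative error in Theorem~\ref{thm:int}. An additive error would not
show that $\{c>0\}$ is definable.

As an example, let $\Sigma$ be the identity and $Y=\max(X_1,\dots,X_r)$. Each of the
first $r$ coordinate directions has $\chi=1/r$. The weights sum to at most one, so these
are all the directions. If instead $Y=\|X\|_2^2$ in dimension at least two, then $c$ is
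constant by symmetry, and there are no directions.

\subsection{The Best Possible Function of the Covariates}

A natural benchmark for any model space is the best precision of an arbitrary, possibly
randomized, alarm that sounds with probability $p$:
\[
 \lambda_p=\sup\bigl\{p^{-1}\mathbb E[a(X)\mathbb I\{U<p\}]:
 a\text{ measurable},\ 0\le a\le1,\ \mathbb E\,a(X)=p\bigr\}.
\]
Its limit is the optimal extremal precision; see \citet{bobbia}. The supremum is not
over a definable family, but the limit still exists.

\begin{proposition}
Let $(X,\xi)$ have a nearly definable density, and let $Y$ be a definable function of
$(X,\xi)$ with a continuous distribution. Then $\lambda_p$ converges as $p\downarrow0$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:int}, $P(Y>y\mid X=x)$ has a nearly definable version. Let $r(x,y)$
be definable and within a factor $e^{\eps}$ of it. Substituting $r$ for the conditional
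probability changes $\lambda_{\bar F(y)}$ by at most that factor. By the Neyman--Pearson
lemma, the resulting supremum equals
\[
 \inf_{c\ge0}\bigl\{c+\mathbb E(r(X,y)-c)_+/\bar F(y)\bigr\},
\]
which is nearly definable in $y$. Since $\eps$ is arbitrary, $\lambda_{\bar F(y)}$ is
nearly definable. By Lemma~\ref{lem:basic}(ii), it converges at the upper endpoint of
$Y$.
\end{proof}

\section{Summary and Discussion}\label{sec:disc}

Regular variation is usually imposed as an assumption on the joint tail. For Pfaffian
models with continuous margins it follows from the way the model is specified. It
continues to hold after any definable transformation that keeps the margins continuous,
so the objective of \citet{russell} exists for all such candidates at once. For linear
combinations of nondegenerate Gaussian covariates, the objective shows tail dependence
in at most finitely many directions.

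The results have limits. They establish that the limits exist, but they give neither the
values nor a rate of convergence. Theorem~\ref{thm:int} concerns nonnegative integrands
and does not control cancellation, so we do not obtain second-order regular variation.
Whether that holds for Pfaffian models is a natural next question. We have not shown that
nondegenerate conditional limits in the sense of \citet{heffernan} exist. Our estimation
results concern the counting estimator, and they do not cover the smooth-threshold
estimator of \citet{russell} or the cost of optimizing either one.

Finally, the Pfaffian property is itself an assumption about the data. It excludes laws
with infinitely many atoms, and it need not hold for models with infinitely many latent
variables. A periodic function of a bounded covariate, such as wind direction, is
allowed if it is analytic. Example~\ref{ex:sine} shows that a single sine of an unbounded
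variable can make the conclusion false.

\end{document}
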